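# On Predicting Retrieval Properties of Large Collections from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval systems are often evaluated on a random sample of a document collection. Madigan, Vardi and Weissman (2003) showed how precision at K (P@K) and contamination at K (C@K) vary with collection size when the score distributions are known. We ask how many queries it takes to predict these measures when the distributions are unknown.

We work in their mixture model, with $K$ fixed. Each query supplies an independent, fully judged ranking of $n$ documents, and the collection is $t\ge2$ times larger. We show that predicting P@K to within $\varepsilon$ takes $\varepsilon^{-(1+o(1))t}$ queries in the worst case as $\varepsilon\to0$. This holds uniformly in $t$, provided $n\ge Ct\log^3(1/\varepsilon)$. For a 10% sample the exponent is 10.

The same holds for C@K if the probability of relevance is at least $1/2$ at every score. For fixed $t$, assuming a monotone likelihood ratio does not change the exponent for P@K. The lower bounds apply to all estimators and come from explicit pairs of models.

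## 1 Introduction

P@K measured on a 10% sample of a large collection can be much lower than P@K on the collection itself (Hawking *et al.*, 1999). Madigan *et al.* (2003, 2006) accounted for this through the score distributions of the relevant and irrelevant documents. They obtained exact formulas for P@K and C@K and found their limits in several cases. One would like to go further and predict the full-collection value from the sample, without knowing the distributions. This paper determines the worst-case cost of doing so.

Suppose that independent queries each supply a judged ranking of $n$ documents, and that the collection has $N=tn$ documents, $t\ge2$. Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. With constants depending only on $K$, we will:

- Show that every estimator needs $(cL^{K-3/2}/\varepsilon)^t$ queries to predict P@K to within $\varepsilon$ in the worst case, if $N\ge L$.
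- Give an explicit estimator for which $L^3(CL^{K-1/2}/\varepsilon)^t$ queries suffice, if $n\ge CtL^3$.
- Obtain the same exponent for C@K when relevance probabilities are at least $1/2$, and for P@K under a monotone likelihood ratio when $t$ is fixed.
- Show that the lower bounds persist when scores are observed, if each query has its own unknown score scale.

Cormack *et al.* (1999) and Meivar and Avidan (2026) proposed rules for predicting from samples and validated them empirically. P@1 is also known as best-of-$N$ accuracy. Dorner *et al.* (2025) showed that approximate knowledge of it at small sizes does not determine its limit, and Fitas (2026) found the cost of auditing it when score percentiles are known. Our question concerns a finite collection and unknown percentiles, and the two models in each of our pairs have the same limit.

The closest quantitative result we know is for the unseen species problem. There, Polyanskiy and Wu (2019) showed that extrapolating from $Q$ observations to $tQ$ has normalized error $Q^{-1/t}$, up to logarithms, for fixed $t\ge2$. We find the same exponent. Their theory assumes that the law of an observation is affine in the unknown, whereas the law of a ranking has degree $n$ in it.

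This difference can matter greatly. Subsampling a ranked list is a deletion channel. In trace reconstruction from that channel, joint statistics of several positions (Burudgunte *et al.*, 2026) are far more powerful than the means of single positions (De *et al.*, 2019). Rivkin *et al.* (2024) used cancellation in oscillating sums to prove an $\exp(\Omega(\sqrt m))$ lower bound for recovering a string of $m$ probabilities. We also use oscillation, but we need the exact exponent. Our main step, Proposition 2.3, gives the same exponential decay for correlations of every order.

Section 2 sets up the model and proves that estimate. Section 3 derives the lower bounds, Section 4 matches them, and Section 5 discusses limitations.

## 2 Framework and Key Estimate

Documents are independent. Each is relevant with probability $p\in(0,1)$. Its score $Z$ has continuous distribution $G$ if it is relevant and $F$ otherwise. The variable $U=1-pG(Z)-(1-p)F(Z)$ is uniform on $(0,1)$, and small $U$ means a high score. Put
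$$r(u)=P\{\text{relevant}\mid U=u\}.$$
Every measurable $r:(0,1)\to[0,1]$ with $0<\int r<1$ arises in this way, by taking $Z=1-U$. We call $r$ the *model*. A nonincreasing $r$ corresponds to a monotone likelihood ratio.

The *ranking* of a sample is the vector $\delta=(\delta_1,\dots,\delta_n)$ of relevance indicators in order of decreasing score. Both measures refer to a collection of $N=tn$ documents, $t\ge2$. P@K is the expected proportion of relevant documents among the first $K$. C@K is the expected number of irrelevant documents that have fewer than $K$ relevant documents above them.

Let $Q_P$ be the least number of independent rankings, all from the same model, from which some estimator is within $\varepsilon$ of P@K with probability at least $3/4$ for every model. Define $Q_P^{\rm mon}$ in the same way over nonincreasing models. Define $Q_C$ for C@K over models with $r\ge1/2$, a restriction that keeps C@K bounded.

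Throughout, $L=\log(1/\varepsilon)$ and $\varepsilon\le\varepsilon_0$. The positive constants $\varepsilon_0,c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K$.

We use one standard fact about order statistics. For $\mu>0$ let $W=-\mu\log(1-U)$. Among $N$ documents, the ordered values $W_{(1)}<W_{(2)}<\cdots$ have independent exponential spacings with rates $t_i=(N-i)/\mu$, $i\ge0$. Hence the density of $W_{(j)}$ at $w$ is $\Lambda_j(s\mapsto e^{-sw})$, where
$$\Lambda_j\phi=(-1)^{j-1}t_0\cdots t_{j-1}\,\phi[t_0,\dots,t_{j-1}].\tag{1}$$
The bracket is a divided difference. For smooth real $\phi$ it equals $\phi^{(j-1)}(s)/(j-1)!$ at some $s\in[t_{j-1},t_0]$.

### 2.1 A Pair of Models

For $\omega\ge1$, $0<a\le1/4$ and $d\in\{0,1\}$, define
$$b(w)=ad\,e^{-w/\omega^2},\qquad h(w)=\frac a2\Big(\frac w{\omega^4}\Big)^de^{-2w/\omega^2}\sin(\omega\sqrt w),\qquad g_\pm=b\pm h,$$
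and
$$r_\pm(u)=\tfrac12\big[1+g_\pm(-n\log(1-u))\big].\tag{2}$$
Note that $|g_\pm(w)|\le2ae^{-w/\omega^2}\le1/2$. We use $\sqrt w$ because its random fluctuation is about the same at every rank near the top of the sample.

When $d=0$, the two models differ by exchanging relevant and irrelevant documents. When $d=1$, both are decreasing, since with $z=w/\omega^2$,
$$\Big|\frac{\partial h}{\partial z}\Big|\le\frac a2\Big(|1-2z|+\frac{\sqrt z}2\Big)e^{-2z}<ae^{-z}=-\frac{\partial b}{\partial z}.$$
In that case P@K increases with collection size under both models. For either $d$, each model has tail-equivalent $F$ and $G$ in the sense of Madigan *et al.*, and both have limiting precision $r_\pm(0+)=(1+ad)/2$.

### 2.2 A Family of Contours

We will bound correlations by moving a $k$-fold integral into $\mathbb C^k$. Fix $k\ge1$ and let $\mathcal S=\{0<x_1<\dots<x_k\}$. Write $\rho_l=x_l/x_{l+1}$ for $1\le l<k$, and $\rho_0=\rho_k=0$. Let $\mathcal O$ be the set of $\gamma\in\{-1,0,1\}^k$ with odd sum, and write $\gamma(I)=\sum_{l\in I}\gamma_l$.

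Link $l$ to $l+1$ with probability $\rho_l$, independently for $1\le l<k$. The links divide $\{1,\dots,k\}$ into blocks. For $\gamma\in\mathcal O$, some block has odd $\gamma$-sum. Let $B$ be the rightmost such block, and define
$$y_l=\frac\omega4\,E\big[\operatorname{sgn}\gamma(B)\,1\{l\in B\}\big],\qquad v_l=x_l+\mathrm iy_l,\qquad w_l=v_l^2.\tag{3}$$
Set $x_0=y_0=v_0=w_0=0$. Each $y_l$ is a polynomial in $\rho$, and we use the same definition when some $\rho_l$ equal 0 or 1.

**PROPOSITION 2.1.** *For $\gamma\in\mathcal O$ and $x\in\mathcal S$:*

*(i) $|y_l|\le\omega/4$ and $\sum_l|y_l-y_{l-1}|\le\omega/2$;*

*(ii) $\gamma\cdot y\ge\omega/4$;*

*(iii) $\sum_l|w_l-w_{l-1}|-\operatorname{Re}w_k\le\omega^2/8$.*

PROOF. Part (i) holds because $B$ is an interval. For (ii), $\gamma\cdot y=(\omega/4)E|\gamma(B)|$, and $\gamma(B)$ is odd.

For (iii), put $\nu=(1+\rho_{l-1})/(1-\rho_{l-1})$. Then
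$$|w_l-w_{l-1}|\le\frac\nu2|v_l-v_{l-1}|^2+\frac1{2\nu}|v_l+v_{l-1}|^2.$$
The terms involving $x$ on the right add up to $x_l^2-x_{l-1}^2$. Collecting the terms in $y$ gives
$$|w_l-w_{l-1}|-\operatorname{Re}(w_l-w_{l-1})\le\frac{2(y_l-\rho_{l-1}y_{l-1})^2}{1-\rho_{l-1}^2}.\tag{4}$$

Now give each block an independent fair sign, as in the Fortuin–Kasteleyn representation of an Ising chain. Let $\sigma_l$ be the sign of the block containing $l$, with $\sigma_0=0$. Since $E[\sigma_l\mid\sigma_1,\dots,\sigma_{l-1}]=\rho_{l-1}\sigma_{l-1}$, the variables
$$\frac{\sigma_l-\rho_{l-1}\sigma_{l-1}}{\sqrt{1-\rho_{l-1}^2}},\qquad 1\le l\le k,$$
are orthonormal. Let $\Psi$ be the sign given to $B$, multiplied by $\operatorname{sgn}\gamma(B)$. Then $\Psi^2=1$ and $y_l=(\omega/4)E[\sigma_l\Psi]$. By Bessel's inequality, the right sides of (4) sum to at most $2(\omega/4)^2$. ∎

**PROPOSITION 2.2.** *For $\gamma\in\mathcal O$,*
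$$\int_{\mathcal S}e^{-\sum_l x_l/\omega}\,\Big|\det\frac{\partial v}{\partial x}\Big|\,dx\le\frac{(64\omega)^k}{k!}.$$

PROOF. For $I\subseteq\{1,\dots,k\}$, let $T_I(x)$ have $l$th coordinate $y_l$ if $l\in I$ and $x_l$ otherwise. By multilinearity, $|\det(\partial v/\partial x)|\le\sum_I|\det DT_I|$.

We first show that any point has at most $16^k$ preimages under $T_I$ at which $\det DT_I\ne0$. Let $\pi_j$ be the product of $\rho_l$ over those $l>j$ for which $\gamma_{l+1}+\dots+\gamma_k$ is odd. Put $\beta_j=(1-\rho_j)\pi_j/x_j$. The event $B=\{i,\dots,j\}$ is impossible unless $\gamma_i+\dots+\gamma_j$ is odd and $\gamma_{j+1}+\dots+\gamma_k$ is even. In that case its probability is
$$(1-\rho_{i-1})\rho_i\cdots\rho_{j-1}(1-\rho_j)\pi_j=(x_i-x_{i-1})\beta_j.$$
Thus each $y_l$ is a bilinear form in $(x,\beta)$.

Regard $x,\rho,\pi,\beta$ as $4k$ unknowns. They satisfy the $3k$ equations
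$$\rho_k=0,\quad \rho_jx_{j+1}=x_j,\quad \pi_k=1,\quad \pi_j=\pi_{j+1}\ \text{or}\ \pi_j=\pi_{j+1}\rho_{j+1},\quad \beta_jx_j=(1-\rho_j)\pi_j,$$
where $\gamma$ determines the choice. Adding $T_I=z$ gives $4k$ equations of degree at most two. On $\mathcal S$, the Jacobian of the first $3k$ in $(\rho,\pi,\beta)$ is triangular, after reordering, with nonzero diagonal. So a nonsingular preimage of $z$ gives a nonsingular solution of the whole system. Bézout's theorem bounds the number of nonsingular solutions of a square polynomial system by the product of the degrees, here at most $2^{4k}$.

The area formula now gives
$$\int_{\mathcal S}e^{-\sum_l x_l/\omega}|\det DT_I|\,dx\le16^k\int_{T_I(\mathcal S)}e^{-\sum_{l\notin I}z_l/\omega}\,dz.$$
Let $|I|=j$. The coordinates outside $I$ are positive and increasing, so they contribute at most $\omega^{k-j}/(k-j)!$. By Proposition 2.1(i), the successive differences of the coordinates in $I$, starting from 0, lie in an $\ell^1$ ball of radius $\omega/2$. Its volume is $\omega^j/j!$. Summing over $I$ and using $\sum_j\binom kj^2\le4^k$ completes the proof. ∎

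### 2.3 A General Bound for Rankings

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process.

**PROPOSITION 2.3.** *For every $k\ge1$,*
$$\sum_{j_1<\dots<j_k}\Big|E\prod_{l=1}^kg_+(\Gamma_{j_l})-E\prod_{l=1}^kg_-(\Gamma_{j_l})\Big|\le2e^{-\omega^2/8}\,\frac{(576a\omega^2)^k}{k!}.$$

PROOF. For $v\ge0$ we have
$$g_\pm(v^2)=\sum_{s=-1}^1(\pm1)^s\alpha_s(v^2)e^{\mathrm is\omega v},$$
where $\alpha_0=b$ and $\alpha_1(w)=-\alpha_{-1}(w)=\frac a{4\mathrm i}(w/\omega^4)^de^{-2w/\omega^2}$. These functions are entire. If $\operatorname{Re}v=\omega\xi\ge0$ and $|\operatorname{Im}v|\le\omega/4$, then
$$|2v\,\alpha_s(v^2)|\le2a\omega(\xi+\tfrac14)e^{1/8-\xi^2}\le3a\omega e^{-\xi}.\tag{5}$$
The last step uses $\xi+\frac14\le e^{\xi-3/4}$ and $2e^{3/8}<3$.

Put $m_l=j_l-j_{l-1}-1$, with $j_0=0$. The density of $(\Gamma_{j_1},\dots,\Gamma_{j_k})$ is
$$\varphi_m(w)=e^{-w_k}\prod_l\frac{(w_l-w_{l-1})^{m_l}}{m_l!}.$$
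When we expand the two products, the terms with even $\sum_l\gamma_l$ cancel. The difference of expectations is therefore $2\sum_{\gamma\in\mathcal O}\int_{\mathcal S}\Omega_{\gamma,m}$, where
$$\Omega_{\gamma,m}=e^{\mathrm i\omega\gamma\cdot v}\,\varphi_m(w)\prod_l\alpha_{\gamma_l}(w_l)\;dw_1\wedge\dots\wedge dw_k,\qquad w_l=v_l^2.$$
This is a holomorphic $k$-form in $v\in\mathbb C^k$, so it is closed.

We claim that the sum over $\gamma$ is unchanged if each integral is moved to its contour (3). Use the coordinates $(\rho_1,\dots,\rho_{k-1},x_k)$, so that $x_l=\rho_l\cdots\rho_{k-1}x_k$. Apply Stokes' theorem to the polynomial map
$$(\tau,\rho,x_k)\mapsto v=x+\mathrm i\tau y\qquad\text{on }[0,1]\times[0,1]^{k-1}\times[0,R].$$
The faces $\tau=0$ and $\tau=1$ give the two contours. The other faces are of four kinds.

1. *The face $x_k=R$.* Here $|e^{-w_k}|\le e^{\omega^2/16-R^2}$, and the other factors grow at most polynomially in $R$. The contribution tends to zero as $R\to\infty$.

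2. *A face $\rho_l=1$.* Here $v_l=v_{l+1}$, so the form vanishes.

3. *A face $\rho_l=0$ with $\gamma_1+\dots+\gamma_l$ even.* Some block to the right of $l$ has odd sum, so $1\notin B$. Hence $v_1=0$ on this face, and the form vanishes.

4. *A face $\rho_l=0$ with $\gamma_1+\dots+\gamma_l$ odd, or the face $x_k=0$, for which we take $l=k$.* Here $x_1=\dots=x_l=0$, and no block contains both $l$ and $l+1$. Let $\gamma'$ be $\gamma$ with its first $l$ entries negated. Passing from $\gamma$ to $\gamma'$ leaves $B$ unchanged, negates $v_1,\dots,v_l$, and fixes the other coordinates. It therefore preserves $w$ and $\gamma\cdot v$. It negates $\prod_j\alpha_{\gamma_j}$, because an odd number of $\gamma_1,\dots,\gamma_l$ are nonzero. So the contributions of $\gamma$ and $\gamma'$ cancel.

This proves the claim. The new contours do not depend on $m$, and on them Proposition 2.1 gives
$$|e^{\mathrm i\omega\gamma\cdot v}|\sum_m|\varphi_m(w)|=\exp\Big(-\omega\gamma\cdot y+\sum_l|w_l-w_{l-1}|-\operatorname{Re}w_k\Big)\le e^{-\omega^2/8}.$$
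By (5), Proposition 2.2 and $|\mathcal O|\le3^k$, the sum in the statement is at most $2e^{-\omega^2/8}\,3^k(3a\omega)^k(64\omega)^k/k!$. ∎

Let $P_\pm$ be the law of the ranking of $n$ documents under $r_\pm$.

**COROLLARY 2.4.** *For every $n\ge1$,*
$$\chi^2(P_+\,\|\,P_-)\le4\exp\big(-\omega^2/4+1156\,a\omega^2\big).$$

PROOF. Let $J_1<\dots<J_n$ be the partial sums of independent geometric variables on $\{1,2,\dots\}$, independent of $\Gamma$, with success probabilities $1,(n-1)/n,\dots,1/n$. A geometric sum of unit exponentials is exponential. Hence $(\Gamma_{J_j})_{j\le n}$ has the law of the ordered sample values of $-n\log(1-U)$, and
$$2^nP_\pm(\delta)=E\prod_{j=1}^n\big[1+(2\delta_j-1)g_\pm(\Gamma_{J_j})\big].$$
Condition on $J$, expand the product, and sum Proposition 2.3 over $k$. This gives
$$2^n|P_+(\delta)-P_-(\delta)|\le2\exp(-\omega^2/8+576a\omega^2).$$
Since $\log(1+z)\ge-2|z|$ for $|z|\le1/2$, Jensen's inequality gives
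$$2^nP_-(\delta)\ge\exp\Big(-2\int_0^\infty|g_-|\Big)\ge e^{-4a\omega^2}.$$
Substitute both bounds into $\sum_\delta(P_+(\delta)-P_-(\delta))^2/P_-(\delta)$. ∎

## 3 Lower Bounds

In this section we take
$$\omega^2=4t\ell,\qquad a=1/\ell,$$
where $\ell$ exceeds a large constant. Corollary 2.4 then reads $\chi^2\le4e^{-t(\ell-4624)}$.

Suppose that a test based on $Q$ rankings is correct with probability $3/4$ under each model. The total variation distance between $P_+^{\otimes Q}$ and $P_-^{\otimes Q}$ is then at least $1/2$. By Pinsker's inequality it is at most $\sqrt{Q\chi^2/2}$. Therefore
$$Q\ge(ce^\ell)^t.\tag{6}$$

### 3.1 A Lower Bound for P@K

**PROPOSITION 3.1.** *If $N\ge\ell/2$, the absolute difference $\Delta$ between the values of P@K under $r_+$ and $r_-$ satisfies*
$$\Delta\asymp\ell^{K-3/2}e^{-\ell}(t^3\ell)^{-d}.$$

PROOF. Use (1) with $\mu=n$. If $\hat h$ is the Laplace transform of $h$, then $\Delta=K^{-1}|\sum_{j\le K}\Lambda_j\hat h|$. The Laplace transform of $\sin(\omega\sqrt w)$ is
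$$\psi(s)=\sqrt{\pi t\ell}\;s^{-3/2}e^{-t\ell/s},$$
so
$$\hat h(s)=\frac a2(-\omega^{-4})^d\,\psi^{(d)}(s+2/\omega^2).$$

All the arguments of $\psi$ that occur are $t(1+O(1/\ell))$. By induction, $\psi^{(m)}(s)$ is $s^{-m}\psi(s)$ times a fixed monic polynomial of degree $m$ in $t\ell/s$. At these arguments, and for $m\le K$, it follows that
$$\psi^{(m)}(s)\asymp t^{-m-1}\ell^{m+1/2}e^{-\ell}.$$
Hence $|\Lambda_j\hat h|\asymp\ell^{j-3/2}e^{-\ell}(t^3\ell)^{-d}$. For large $\ell$ the term $j=K$ dominates. ∎

**PROPOSITION 3.2.** *If $N\ge L$, then*
$$Q_P\ge\Big(\frac{cL^{K-3/2}}\varepsilon\Big)^t.$$
*If also $\varepsilon\le t^{-4}$, then*
$$Q_P^{\rm mon}\ge\Big(\frac{cL^{K-5/2}}{t^3\varepsilon}\Big)^t.$$

PROOF. Take $d=0$ for the first bound and $d=1$ for the second. Define $\ell$ by
$$e^\ell=c_1L^{K-3/2}(t^3L)^{-d}/\varepsilon.$$
For small $\varepsilon$ we have $L/5\le\ell\le2L$. Proposition 3.1 then gives $\Delta>2\varepsilon$, if $c_1$ is a small enough constant. An estimator accurate to within $\varepsilon$ thus yields a test between $r_+$ and $r_-$, and (6) applies. ∎

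### 3.2 A Lower Bound for C@K

**PROPOSITION 3.3.** *If $N\ge L$, then $Q_C\ge(cL^{K-7/2}/\varepsilon)^t$.*

PROOF. Take $d=0$ and consider the models $1-\theta r_\pm$, with $0<\theta\le1/4$. Their rankings can be generated from those of $r_\pm$: turn each 1 into a 0 independently with probability $\theta$, and turn every original 0 into a 1. So (6) holds for these models too.

Let $\Phi(\theta)$ be the difference between their values of
$$\mathrm{C@}K=\sum_{j=1}^NP\{\delta_j=0,\ \delta_1+\dots+\delta_{j-1}<K\}.$$
Given the scores, let $s_l\in[0,1]$ be the value of $r_\pm$ at rank $l$. The $j$th term is the expectation of
$$\theta s_j\sum_{I\subseteq\{1,\dots,j-1\},\,|I|<K}\ \prod_{l\in I}(1-\theta s_l)\prod_{l<j,\,l\notin I}\theta s_l.$$
Its coefficient of $\theta$ is $s_j$ for $j\le K$ and zero otherwise. For complex $|\theta|\le1/2$, its modulus is at most $\sum_{i<K}\binom{j-1}i3^i2^{-j}$. Since $\sum_j\binom{j-1}i2^{-j}=1$, the polynomial $\Phi$ satisfies
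$$\Phi(0)=0,\qquad|\Phi'(0)|=K\Delta,\qquad|\Phi(\theta)|\le3^K\quad(|\theta|\le1/2).$$

By Cauchy's estimates, truncating $\Phi$ at degree $D=\lceil2\ell\rceil$ changes it by at most $3^K2^{-D}$ on $[0,1/4]$. On this interval, Markov's inequality bounds the derivative of a polynomial of degree $D$ by $8D^2$ times its maximum modulus. Hence
$$\max_{0\le\theta\le1/4}|\Phi(\theta)|\ge\frac{K\Delta}{8D^2}-3^K2^{-D}\ge c\,\ell^{K-7/2}e^{-\ell}.$$
Choose a maximizing $\theta$, put $e^\ell=c_1L^{K-7/2}/\varepsilon$, and finish as in Proposition 3.2. ∎

### 3.3 Observed Scores

Scores are generally not comparable across queries. The following reduction uses Ramsey's theorem in the manner of Moran *et al.* (1985).

**PROPOSITION 3.4.** *Suppose that the queries share $r$, but that each has its own unknown continuous distribution of $Z$. Then Propositions 3.2 and 3.3 also hold for estimators that see the scores.*

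PROOF. Fix a test between the two models and let $\zeta>0$. Cut $(0,1)$ into $M$ equal cells. The models are uniformly continuous, so for large $M$, replacing them by functions constant on each cell changes the joint law of all the $U$'s and labels by at most $\zeta$ in total variation. Also take $M$ so large that, with probability at least $1-\zeta$, no query has two documents in the same cell.

Let $S$ be a set of $nQ$ positive integers and $\boldsymbol\delta$ an array of $Q$ rankings. List the documents query by query in rank order. Give them the scores $-(s+V_s)$, where $s$ runs increasingly through $S$ and the $V_s$ are independent and uniform on $(0,1)$. Let $\phi(S,\boldsymbol\delta)$ be the test's resulting acceptance probability.

Colour $S$ by the vector $(\lfloor\phi(S,\boldsymbol\delta)/\zeta\rfloor)_{\boldsymbol\delta}$. Ramsey's theorem gives $MQ$ integers whose $nQ$-subsets all have the same colour. Allot these in increasing order to the cells of the first query, then those of the second, and so on. Give a document in the cell allotted $s$ the score $-(s+\{MU\})$, where braces denote the fractional part. This score decreases strictly in $U$ and has a continuous distribution.

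Under the cellwise constant models, the fractional parts are independent uniform variables, independent of the cells and labels. So, under either original model, the acceptance probability is within $4\zeta$ of that of one fixed test that uses only $\boldsymbol\delta$. A test that succeeds for all score scales therefore forces a total variation distance of at least $1/2-8\zeta$ between the two laws of $\boldsymbol\delta$. Letting $\zeta\to0$ gives (6). ∎

## 4 Asymptotics

We now match the lower bounds with a linear estimator. It is a smoothed extrapolation in the spirit of Orlitsky *et al.* (2016).

We use the following classical facts. The Hankel transform
$$\mathcal HA(x)=\int_0^\infty A(\lambda)J_0(2\sqrt{\lambda x})\,d\lambda$$
is an isometry of $L^2(0,\infty)$. It maps $\sigma e^{-\sigma\lambda}$ to $e^{-x/\sigma}$. It maps $(\lambda A')'$ to $-x\mathcal HA$ when $A$ is smooth and decays exponentially with its first two derivatives. For $x\ge0$, the Laguerre polynomials $\mathcal L_j$ satisfy (Szegő, 1975)
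$$|\mathcal L_j(x)|\le e^{x/2},\qquad\sum_{j\ge0}\mathcal L_j(x)\frac{z^j}{j!}=e^zJ_0(2\sqrt{xz}).\tag{7}$$

**PROPOSITION 4.1.** *If $n\ge CtL^3$, then*
$$Q_P,\ Q_C\le L^3\Big(\frac{CL^{K-1/2}}\varepsilon\Big)^t.$$

PROOF. *A common form.* For P@K, let $X_i=\delta_{i+1}$ and $f=r$. For C@K, let $X_i$ count the irrelevant documents with exactly $i$ relevant documents above them. In the latter case, with $R(u)=\int_0^ur$,
$$EX_i=n\binom{n-1}i\int_0^1(1-r(u))R(u)^i(1-R(u))^{n-1-i}\,du.$$
Here we define $f(R(u))=(1-r(u))/r(u)$, and $f=0$ on $[p,1)$. Since $r\ge1/2$, we have $P\{X_i\ge m\}\le2^{-m}$.

In both cases $0\le f\le1$, $EX_i^2\le3$, and $EX_i=Ef(U_{(i+1)})$, where $U_{(1)}<\dots<U_{(n)}$ are uniform order statistics. The same formula holds in the collection. It thus suffices to estimate
$$\Theta=\frac1K\sum_{j\le K}Ef(U_{(j)}),$$
computed for $N$ documents, to within $\varepsilon/K$.

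*Approximating the kernel.* Define $\ell$ by $e^\ell=C_1L^{K-1/2}/\varepsilon$, so that $L\le\ell\le2L$. Put $\eta=1/\ell$ and use (1) with $\mu=(1-\eta)n$. Regarding $f$ as a function of $W$, we have $\Theta=\int f\kappa$, where $\kappa(w)=K^{-1}\sum_{j\le K}\Lambda_j(s\mapsto e^{-sw})$. Set
$$A(\lambda)=\frac1K\sum_{j\le K}\Lambda_j\Big(s\mapsto\frac t{s-\eta}\,e^{-t\lambda/(s-\eta)}\Big).$$
Then $\kappa(w)=e^{-\eta w}\mathcal HA(tw)$. The relevant values of $s$ are $t(1+O(1/\ell))$, so the mean value form of (1) gives
$$|A|+|A'|+|A''|\le Ct(1+\lambda)^{K-1}e^{-(1-C/\ell)\lambda}.\tag{8}$$

Fix a smooth nonincreasing function $\chi$ equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $A_0(\lambda)=\chi(\lambda-\ell)A(\lambda)$ and $A_1=A-A_0$. Recalling that $t_0=t/(1-\eta)$, define
$$c_j=(1-\eta)^j\int_0^{\ell+1}A_0(\lambda)\,\mathcal L_j(t_0\lambda)\,d\lambda,\qquad j\ge0.$$
By (7), $\sum_jc_je^{-w}w^j/j!=e^{-\eta w}\mathcal HA_0(tw)$. Applying the Cauchy–Schwarz inequality with weight $1+x/\ell$, and then (8), we get
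$$\Big|\Theta-\sum_jc_jEf(\Gamma_{j+1})\Big|\le\frac{\|\mathcal HA_1\|_1}t\le\frac{\sqrt\ell}t\,\Big\|A_1-\frac{(\lambda A_1')'}\ell\Big\|_2\le C\ell^{K-1/2}e^{-\ell}.$$
This is at most $\varepsilon/(4K)$ when $C_1$ is large.

Since $t_0\ge2$ and $t_0(\ell+1)\le t(\ell+3)$, (7) and (8) also give $|c_j|\le(1-\eta)^jCt\ell^Ke^{-\ell}e^{t(\ell+3)/2}$. Consequently
$$\sum_{j\ge m}|c_j|\le(1-\eta)^m\,V,\qquad V=C\varepsilon\,t\,\ell^{3/2}e^{t(\ell+3)/2}.\tag{9}$$

*Using the sample.* In the sample, the spacings of the ordered $W$'s have rates $(n-i)/\mu$. For $0\le i\le\eta n$, mark the $(i+1)$th point independently with probability $\mu/(n-i)\in[1/2,1]$. Marked points then occur at rate 1 in every state of this Markov process. Continued at rate 1 after the last eligible point, they form a unit-rate Poisson process.

Let $M_{ji}$ be the probability that the $(j+1)$th marked point is the $(i+1)$th sample point, and let $T$ be the number of marked sample points. The marks are independent of the $W$'s, so
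$$\Big|Ef(\Gamma_{j+1})-\sum_iM_{ji}EX_i\Big|\le P\{T\le j\}.$$
Our estimator is the average over the queries of $\sum_{j,i}c_jM_{ji}X_i$. By (9), this step adds a bias of at most
$$V\,E(1-\eta)^T\le Ve^{-\eta^2n/2},$$
which is at most $\varepsilon/(4K)$ when $n\ge CtL^3$.

By Minkowski's inequality, the estimator has standard deviation at most $V\sqrt{3/Q}$. This is at most $\varepsilon/(4K)$ for $Q=\lceil Ct^2\ell^3e^{t(\ell+3)}\rceil$, which is within the stated bound. Chebyshev's inequality completes the proof. ∎

The same estimator works when the queries have different models, if the target is the average of P@K (or of C@K, with each $r\ge1/2$) over those queries.

**COROLLARY 4.2.** *If $t\ge2$, $\varepsilon\le\varepsilon_0$ and $n\ge CtL^3$, then both $\log Q_P$ and $\log Q_C$ equal*
$$t\,\big(L+O(\log L)\big).$$
*If also $\varepsilon\le t^{-4}$, then $\log Q_P^{\rm mon}=t\,(L+O(\log L+\log t))$.*

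PROOF. Combine Propositions 3.2, 3.3 and 4.1 with $Q_P^{\rm mon}\le Q_P$. ∎

## 5 Discussion

For large samples and fixed $t\ge2$, the best worst-case error in predicting P@K from $Q$ queries is $Q^{-1/t+o(1)}$. The exponent is the sampling fraction. It is not improved by assuming that all queries follow the same model, that the likelihood ratio is monotone, or that the score distributions are tail-equivalent. Knowing the limit of P@K does not improve it either, since the two models in (2) share that limit.

The results have three main limitations. First, they concern the worst case. The hard pair depends on $n$, $t$ and $\varepsilon$, and about half of the documents in (2) are relevant. The constants are also far too crude to give numerical guidance at the scale of TREC.

Second, the bounds require that scores be either unobserved or on unknown query-specific scales. If all queries shared one scale as well as one model, pooling $\lceil t\rceil$ samples would simulate a full collection. Parametric tail assumptions, such as those of Meivar and Avidan (2026), also fall outside our setting.

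Third, the upper and lower bounds for $Q_P^{1/t}$ still differ by a factor of order $L^{1+3/t}$, and we have not tracked how the constants depend on $K$.
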